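# Far-Field Line-of-Sight Multicast Beamforming with Uniform Planar Arrays: Hardness and Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum-power multicast beamforming from a uniform planar array to far-field line-of-sight receivers. The problem is known to be NP-hard for arbitrary channel vectors, and to have an exact convex reformulation when the array has a single row. We prove that it is NP-hard for every fixed number of rows $K\ge2$, at any element spacing of at least half a wavelength. For square arrays it is strongly NP-hard, even with all receivers in a narrow fixed sector. For every fixed $K\ge4$ and spacing of at least $1/\sqrt2$ wavelengths, it is NP-hard to approximate within some constant factor greater than one. The two results for fixed $K$ use input numbers with polynomially many bits. In the other direction, we prove that for every uniform planar array and any number of such receivers, a convex quadratic program yields a feasible beamformer whose power is at most nine times the semidefinite relaxation bound. The results carry over to max-min fair beamforming.

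**Keywords:** Multicasting, downlink beamforming, uniform planar array, NP-hardness, hardness of approximation, semidefinite relaxation

## I. Introduction

Consider a base station that sends one data stream to $M$ receivers and must give each of them a prescribed Signal-to-Noise Ratio (SNR). Sidiropoulos, Davidson and Luo [9] proved that finding the beamformer of least power is NP-hard. Their proof has free choice of the channel vectors, which physical propagation may not allow. Indeed, for a uniform linear array and far-field line-of-sight receivers the problem has an exact convex reformulation [3].

This leaves the question of whether the difficulty disappears for other regular arrays. We answer it for the uniform planar array, where each channel is described by two angles and a gain. We strengthen the hardness theorem of [9] in three ways, all within this class of channels.

1. NP-hardness already holds with two rows of elements at half-wavelength spacing. Since one row is tractable, the number of rows cannot be reduced.
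2. For square arrays, at any fixed spacing, NP-hardness holds in the strong sense.
3. With any fixed number $K\ge4$ of rows and spacing of at least $1/\sqrt2$ wavelengths, there is no polynomial-time approximation scheme unless P = NP.

We also show that the inapproximability factor for these channels cannot grow with the problem size: a convex program always comes within a factor 9 of the semidefinite relaxation (SDR) bound. For arbitrary channels, the gap of SDR can be of order $M$ [5].

*Organization:* Section II gives the model, the hardness results and the earlier work. Section III gives the approximation guarantee, and Section IV treats max-min fairness. Section V explains the mechanism behind the inapproximability result, and Section VI concludes. The Appendices contain the proofs.

*Notation:* Bold letters denote vectors and matrices, $(\cdot)^H$ is the conjugate transpose, $\mathrm i=\sqrt{-1}$, and $t_+=\max(t,0)$. For a trigonometric polynomial $p$, $\|p\|$ is the Euclidean norm of its coefficients, so $\|p\|^2$ is the mean of $|p|^2$.

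## II. Data Model and Problem Statement

The Quality of Service problem of [9] is to minimize $\|\mathbf w\|_2^2$ subject to $|\mathbf w^H\mathbf h_m|^2\ge c_m$ for $m=1,\dots,M$. Let the array have $K$ rows and $L$ columns with spacing $d$, and let $\lambda$ be the wavelength. A far-field line-of-sight user has channel $\mathbf h_m=g_m\mathbf a(x_m,y_m)$, where $g_m\neq0$ and
$$[\mathbf a(x,y)]_{l,k}=e^{\mathrm i(lx+ky)},\qquad 0\le l<L,\quad 0\le k<K .$$
The pair $(x_m,y_m)$ is $2\pi d/\lambda$ times the user's direction cosines.

We call $p(x,y)=\mathbf w^H\mathbf a(x,y)$ a *pattern*, and $b_m=\sqrt{c_m}/|g_m|>0$ the *demand* of user $m$. Since $\|p\|=\|\mathbf w\|_2$, the problem becomes

$$\mathcal U:\qquad \min_p\ \|p\|^2\qquad\textit{subject to: }\ |p(x_m,y_m)|\ge b_m,\quad m\in\{1,\dots,M\}.$$

Its optimal value is denoted by $P^*$. In complexity statements, $K$ and $L$ are given in unary, and $x_m/\pi$, $y_m/\pi$, $b_m$ are rationals given in binary.

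*Remark 1:* Physical directions correspond to $x^2+y^2\le(2\pi d/\lambda)^2$. Thus the disc $x^2+y^2\le\pi^2$ is available when $d\ge\lambda/2$, and every pair $(x,y)$ modulo $2\pi$ is available when $d\ge\lambda/\sqrt2$.

The first two claims are proved in Appendix I, and the third in Appendix II.

**Claim 1:** For every fixed $K\ge2$, Problem $\mathcal U$ is NP-hard, even if $x_m^2+y_m^2\le\pi^2$ for all $m$.

**Claim 2:** Fix $\theta>0$. Problem $\mathcal U$ with $K=L$ and $|x_m|,|y_m|\le\theta$ is NP-hard to approximate within a factor $1+L^{-11}$, even if all numerators and denominators in the input are polynomially bounded in $L$. In particular, it is strongly NP-hard.

**Claim 3:** For every fixed $K\ge4$ there is a constant $\gamma_K>0$ such that Problem $\mathcal U$ with unrestricted $(x_m,y_m)$, as available when $d\ge\lambda/\sqrt2$, is NP-hard to approximate within a factor $1+\gamma_K$.

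### A. Review of Prior Work

The reduction in [9] starts from the partition problem. It uses unstructured channels, and gives neither strong NP-hardness nor a constant gap. Karnin *et al.* [4] used the PCP theorem to rule out an approximation scheme for the real-valued analogue, again with unstructured vectors. We know of no earlier hardness result for Problem $\mathcal U$.

Luo, Sidiropoulos, Tseng and Zhang [5] proved that SDR has ratio $O(M)$ for complex channels, and that this order is attained. Constant ratios are obtained in [5], [9] when the phase spread across users is small at each antenna. For steering vectors, that hypothesis confines the users to roughly one beamwidth. Section III uses the same convex restriction as those papers, and needs no hypothesis on the directions.

Karipidis, Sidiropoulos and Luo [3] solved the case $K=1$ by optimizing over autocorrelation sequences and applying spectral factorization. Such a factorization generally does not exist in two variables. A recent broadcast design for planar arrays [7] restricts the weights to a Kronecker product of horizontal and vertical factors.

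Our proofs borrow four classical ideas: the majorant principle for exponential sums [6], the distance property of Reed–Solomon codes [8], Gallagher's bound on sampled values [1], and the relation between circular and ordinary colorings [10].

## III. Relaxation and Restriction

Put $A=\lfloor(L-1)/2\rfloor$ and $B=\lfloor(K-1)/2\rfloor$, and refer all phases to the central element by setting
$$\tilde{\mathbf a}_m=e^{-\mathrm i(Ax_m+By_m)}\mathbf a(x_m,y_m).$$
This leaves $\mathcal U$ unchanged. The relaxation and the convex restriction of [9] are

$$\mathcal U_r:\qquad\min_{\mathbf X\succeq\mathbf 0}\ \mathrm{trace}(\mathbf X)\qquad\textit{subject to: }\ \tilde{\mathbf a}_m^H\mathbf X\tilde{\mathbf a}_m\ge b_m^2\quad\forall m,$$

$$\mathcal U_s:\qquad\min_{\mathbf w}\ \|\mathbf w\|_2^2\qquad\textit{subject to: }\ \mathrm{Re}\{\mathbf w^H\tilde{\mathbf a}_m\}\ge b_m\quad\forall m.$$

Let $P_r$ and $P_s$ be their optimal values. Appendix III proves the following.

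**Claim 4:** For all $K$, $L$, $M$, directions and demands, $P_r\le P^*\le P_s\le9P_r$.

Solving $\mathcal U_s$ therefore gives a deterministic polynomial-time $(9+\varepsilon)$-approximation for any $\varepsilon>0$. The $\varepsilon$ only accounts for finite precision. Rounding errors can be repaired by a small increase of the central weight, which raises the left sides of all the constraints equally.

**Corollary 1:** Fix $K\ge4$ and $d\ge\lambda/\sqrt2$. Unless P = NP, the infimum of the approximation ratios achievable for $\mathcal U$ in polynomial time lies in $[1+\gamma_K,\,9]$.

## IV. Max-Min Fair Beamforming

Now let $b_m$ be the noise standard deviation of user $m$ divided by $|g_m|$. The fair design maximizes the smallest SNR,
$$S(p)=\min_m|p(x_m,y_m)|^2/b_m^2,$$
subject to $\|p\|^2\le P$.

As observed in [9], the two designs differ by a scaling. A feasible pattern of $\mathcal U$ with power $P'$, rescaled to power $P$, has $S\ge P/P'$. Conversely, if $S(p)>0$ then $p/\sqrt{S(p)}$ is feasible for $\mathcal U$. Hence the fair optimum is $P/P^*$, and approximation ratios are preserved.

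**Corollary 2:** Claims 1–3 hold for max-min fair beamforming, under their respective hypotheses. The solution of $\mathcal U_s$, rescaled to power $P$, attains at least one ninth of the optimal minimum SNR.

## V. Insights Afforded by the Nulls

A constant gap may seem unlikely for planar arrays. Users many beamwidths apart barely interact, so one expects that a single violated constraint can be repaired cheaply. The proof of Claim 3 prevents such repairs by controlling the nulls of the pattern.

A nondegenerate null of a complex function of two real variables survives small perturbations. If we surround it by users whose demands shrink with their distance from it, then it cannot move either. We call such a null a *pin*. Removing a pin costs power, so a nearly optimal pattern keeps most pins.

We arrange the pins so that the values of any pattern on them form a Reed–Solomon codeword. A pattern that keeps most pins must then keep all of them. Finally, each period of our arrangement contains an odd number of pins, while the winding numbers in a period must sum to zero. This forces an additional null, whose permitted positions encode a binary variable.

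## VI. Conclusions

For far-field line-of-sight users and spacing of at least half a wavelength, multicast beamforming becomes NP-hard as soon as the array has a second row. The planar geometry nevertheless guarantees a factor-nine approximation.

Claim 3 is a worst-case statement. Its instances contain exponentially close directions and exponentially small demands, and we have not optimized the small constant $\gamma_K$. We leave open whether a constant gap persists at half-wavelength spacing, for $K\in\{2,3\}$, or with polynomially bounded input numbers.

## Appendix I: Proofs of Claims 1 and 2

The *partition problem* asks, for given nonnegative integers $a_j$, whether $\sum_j\sigma_ja_j=0$ for some signs $\sigma_j=\pm1$. It is NP-complete, as is graph 3-colorability [2].

In reductions from partition, $O^*(\delta^k)$ denotes a quantity of modulus at most $R\delta^k$, where $R$ is independent of $\delta$ and $\log R$ is polynomial in the length of the partition instance. We take $\delta=2^{-T}$, with $T$ a sufficiently large polynomial in that length. Every $O^*(\delta)$ term is then smaller than any prescribed constant.

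### A. Reduction to phases

Write $x=2\pi\xi/L$ and $y=y_0+2\pi\tau/K$, and let
$$D_L(t)=\frac{\sin\pi t}{L\sin(\pi t/L)},\qquad D_L(0)=1 .$$
Trigonometric interpolation gives
$$f(\xi,\tau):=e^{-\mathrm i((L-1)x+(K-1)y)/2}p(x,y)=\sum_{l=0}^{L-1}\sum_{k=0}^{K-1}v_{lk}D_L(\xi-l)D_K(\tau-k),$$
where $v_{lk}=f(l,k)$. The map $p\mapsto\mathbf v$ is a bijection with $\|\mathbf v\|_2^2=KL\|p\|^2$. Each value $f(\xi,\tau)$ is a linear functional of $\mathbf v$ of norm one. In this appendix, positions are given in the coordinates $(\xi,\tau)$.

We select some grid points $(l,k)$, called *sites*, and place a user of rational demand $r_{lk}>0$ at each. Put $r_{lk}=0$ at the other grid points, and $P_0=\sum r_{lk}^2/(KL)$. Call $\mathbf v$ *tight* if $|v_{lk}|=r_{lk}$ for all $l,k$. Further users will have real nominal demands, which we round down by at most $\varepsilon$ to rationals.

**Lemma 1:** If a tight vector meets all nominal demands, then $P^*=P_0$. If $P^*\le P_0+\varepsilon^2/(KL)$, then some tight vector meets every nominal demand up to an additive error $2\varepsilon$.

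*Proof:* Feasibility requires $|v_{lk}|\ge r_{lk}$, which gives the first statement. Under the second hypothesis, an optimal $\mathbf v$ satisfies
$$\sum(|v_{lk}|-r_{lk})^2\le\sum(|v_{lk}|^2-r_{lk}^2)\le\varepsilon^2 .$$
Replacing each modulus by $r_{lk}$ therefore changes every value of $f$ by at most $\varepsilon$. □

We also use the following fact. Suppose that $\kappa_j>0$, $|u_j|=1$ and $|\sum\kappa_ju_j|\ge\sum\kappa_j-2\varepsilon$. Write $\sum\kappa_ju_j=\omega|\sum\kappa_ju_j|$ with $|\omega|=1$. Then
$$\sum\kappa_j|u_j-\omega|^2=2\sum\kappa_j-2\Big|\sum\kappa_ju_j\Big|\le4\varepsilon.\tag{1}$$

### B. Proof of Claim 1

Let $a_1,\dots,a_J$ be a partition instance with positive entries. Take $L=4J$, $y_0=-\pi/K$ and $\varepsilon=\delta^4$. The sites are $(l,0)$ and $(l,1)$ for $0\le l\le J$. Set $r_{l0}=r_{01}=1$. For $j\ge1$, let $r_{j1}$ be a rational within $\delta$ of $a_jL\sin(\pi j/L)$, so that $r_{j1}\ge1$. Add the following users:

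- (a) one at $(-\frac12,0)$, with nominal demand $\sum_{l=0}^J|D_L(l+\frac12)|$;
- (b) one at $(l,\tau)$ for each $0\le l\le J$ and $\tau\in\{\frac12,\frac54\}$, with nominal demand $\big(D_K(\tau)^2+D_K(\tau-1)^2r_{l1}^2\big)^{1/2}$;
- (c) two at $(\pm\delta,1)$, with demand $1-\delta$.

All users have $|x|\le\pi/2$ and $|y|\le3\pi/4$, so they lie in the required disc.

For a tight vector, $|f(l,\tau)|^2$ exceeds the squared nominal demand in (b) by
$$2D_K(\tau)D_K(\tau-1)\,\mathrm{Re}\{v_{l0}\bar v_{l1}\}.$$
The coefficient is positive for $\tau=\frac12$ and negative for $\tau=\frac54$.

For (c), note that $D_L(\pm\delta)=1+O^*(\delta^2)$ and
$$D_L(\pm\delta-j)=\mp\frac{(-1)^j\pi\delta}{L\sin(\pi j/L)}+O^*(\delta^2).$$
Consequently, if a tight vector has $v_{j1}=(-1)^{j+1}\sigma_jr_{j1}v_{01}+O^*(\delta^2)$ for $1\le j\le J$, then
$$|f(\pm\delta,1)|=1\pm\pi\delta\sum_j\sigma_ja_j+O^*(\delta^2).\tag{2}$$

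Suppose that $\sum\sigma_ja_j=0$. Take $v_{l0}=\mathrm{sign}\,D_L(l+\frac12)$, $v_{01}=\mathrm i$ and $v_{j1}=(-1)^{j+1}\sigma_jr_{j1}\mathrm i$. This tight vector meets (a), (b) and (c), so $P^*=P_0$.

Conversely, suppose that $P^*=P_0$, and take the tight vector given by Lemma 1. Since $|D_L(l+\frac12)|\ge1/L$, user (a) and (1) give $v_{l0}=\pm\omega+O^*(\delta^2)$ with a common $\omega$. The users (b) give $\mathrm{Re}\{v_{l0}\bar v_{l1}\}=O^*(\delta^4)$. Hence $v_{l1}=\pm\mathrm i\omega r_{l1}+O^*(\delta^2)$, and (2) holds for some signs. The users (c) now force $\pi|\sum\sigma_ja_j|\le1+O^*(\delta)$. The sum is an integer, so it is zero. □

### C. Proof of Claim 2

Take a graph without isolated vertices. Number its vertices $1,\dots,n_V$ and its edges $1,\dots,n_E$. Let $K=L=C(n_V+n_E)$ for a fixed integer $C\ge\max(9,4\pi/\theta)$, and take $y_0=0$ and $\varepsilon=L^{-5}$. Whenever edge $e$ contains vertex $\nu$, make $(2e,2\nu)$ a site of demand 1. Add the following users.

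- For each vertex $\nu$, place a user at $(-\frac12,2\nu)$. For tight vectors, $f$ equals $\sum_{e\ni\nu}D_L(2e+\frac12)v_{2e,2\nu}$ there. These coefficients lie in $[1/L,1]$, and the nominal demand is their sum.
- For each edge $e=\{\nu,\nu'\}$ with $\nu<\nu'$, place a user at $(2e,2\nu+\frac12)$. For tight vectors, $f$ equals $\kappa v_{2e,2\nu}-\kappa'v_{2e,2\nu'}$ there. Here $\kappa=D_L(\frac12)$ and $\kappa'=-D_L(2\nu'-2\nu-\frac12)$ both lie in $[1/L,1]$. The nominal demand is $(\kappa^2+\kappa\kappa'+\kappa'^2)^{1/2}$.

All users have $|x|,|y|\le\theta$. Rounding the demands down to multiples of $\varepsilon$ makes all numbers polynomially bounded.

Given a proper 3-coloring, identify the colors with the cube roots of unity, and give each site the color of its vertex. All nominal demands are met, so $P^*=P_0=2n_E/L^2$.

Conversely, suppose that $P^*\le(1+L^{-11})P_0$. Since $2n_E\le L$, Lemma 1 applies. By (1), all site values of a vertex $\nu$ lie within $2\sqrt{\varepsilon L}$ of one unit-modulus number $\omega_\nu$. The edge users give $\mathrm{Re}\{v_{2e,2\nu}\bar v_{2e,2\nu'}\}\le-\frac12+4\varepsilon L^2$. Adjacent vertices therefore satisfy
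$$\mathrm{Re}\{\omega_\nu\bar\omega_{\nu'}\}\le-\tfrac12+8L^{-2}.$$

Modulo $2\pi/3$, the arguments of the $\omega_\nu$ leave an empty open arc of length at least $2\pi/(3L)$. So three arcs of length $2\pi/3-2\pi/(3L)$ contain all the $\omega_\nu$. Two points of the same arc have $\mathrm{Re}\{\omega_\nu\bar\omega_{\nu'}\}\ge-\frac12+1/L$. Since $L>8$, the arcs define a proper 3-coloring. □

## Appendix II: Proof of Claim 3

Fix $K\ge4$ and put $q=2K-3$. Constants in this appendix depend only on $K$. Let $a_0,\dots,a_{J-1}$ be a partition instance, padded with zeros so that $J=4n+2$ exceeds a sufficiently large constant. Set
$$\Lambda=J^3,\qquad L=\Lambda+2n+1,\qquad\eta=\delta^7 .$$
We construct users such that $P^*\le\frac34+\delta$ if a partition exists, and $P^*>\frac34+\gamma$ otherwise, where $\gamma\in(0,\frac14]$ is a constant. Since $\delta\le\gamma/8$, this proves the claim with $\gamma_K=\gamma$.

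Multiply all patterns by $e^{-\mathrm inx}$, so that their $x$-frequencies run from $-n$ to $\Lambda+n$. Put $s=\Lambda x$, $z=e^{\mathrm is}$ and $u=e^{\mathrm iy}$. Distances and derivatives of patterns refer to the coordinates $\zeta=(s,y)$ on the torus $(\mathbb R/2\pi\Lambda\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)$. A partial derivative of a pattern $p$ is then a pattern of norm at most $K\|p\|$. Also $\sup|p|\le\sqrt{KL}\,\|p\|$. Let $\mathcal T_n$ denote the complex trigonometric polynomials in $x$ with frequencies in $[-n,n]$.

### A. Pins

Define
$$G=\cos\frac{s-(K-2)y}2,\qquad H=\sin\frac{s+(K-1)y}2,\qquad E=e^{\mathrm i(s+(K-1)y)/2}.$$
Let $\mathcal V$ be the space of functions
$$E\Big[G\Big(\alpha(x)\sin\frac y2-\beta(x)\cos\frac y2\Big)+\psi(x)H\Big],\qquad\alpha,\beta,\psi\in\mathcal T_n.\tag{3}$$
These functions are patterns, because
$$EG\sin\frac y2=\frac{(z+u^{K-2})(u-1)}{4\mathrm i},\quad EG\cos\frac y2=\frac{(z+u^{K-2})(u+1)}4,\quad EH=\frac{zu^{K-1}-1}{2\mathrm i}.\tag{4}$$
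Thus $\mathcal V$ has the orthogonal basis
$$e^{\mathrm ilx}(z+u^{K-2}),\quad e^{\mathrm ilx}(zu^{K-1}-1),\quad e^{\mathrm ilx}(zu+u^{K-1}),\qquad|l|\le n.\tag{5}$$
In particular, $\|\alpha\|$, $\|\beta\|$ and $\|\psi\|$ are at most a constant times the norm of (3).

The *pins* are the points where $G=H=0$, that is, $z=-u^{K-2}$ and $u^q=-1$. Equivalently,
$$z^q=(-1)^{K-1},\qquad u=-z^{-2}.$$
There are $q\Lambda$ pins, and their $x$-coordinates are distinct and equally spaced. Every member of $\mathcal V$ vanishes on them.

The *nominal pattern* is $p^\circ=E(G\sin\frac y2+\mathrm iH)$. It is $2\pi$-periodic in $s$, and $\|p^\circ\|^2=\frac14+\frac12=\frac34$. Its zeros are the pins and the points $z=u=1$, which we call *free zeros*.

The differential $Dp^\circ$ is invertible, as a real-linear map, at each zero. Indeed, $\nabla H$ is there a nonzero multiple of $(1,K-1)$. The gradient of $G\sin\frac y2$ is a nonzero multiple of $(1,2-K)$ at a pin, and of $(0,1)$ at a free zero.

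All zeros have $s\in(\pi/q)\mathbb Z$. We can therefore fix constants $c_0>0$ and $\rho_0\in(0,1)$ with the following properties.

- The discs of radius $2\rho_0$ about the zeros are disjoint and miss the circles $s\equiv\pi+\pi/(2q)\pmod{2\pi}$.
- At each zero, the singular values of $Dp^\circ$ are at least $3c_0$. Within distance $\rho_0$, $Dp^\circ$ differs from its value at the zero by at most $c_0$ in operator norm.

**Lemma 2:** If a pattern $p$ is $O^*(\eta)$ at all but at most $\Lambda/2$ pins, then its orthogonal projection $\tilde p$ onto $\mathcal V$ satisfies $\|p-\tilde p\|=O^*(\eta)$.

*Proof:* Write $p=\sum_kp_k(x)u^k$. At a pin we have $u^{K-2}=-z$, $u^{K-1}=z^{-1}$ and $u=-z^{-2}$. So $p$ agrees on the pins with the univariate trigonometric polynomial
$$\Delta(x)=-zp_{K-2}+p_0+z^{-1}p_{K-1}+\sum_{k=1}^{K-3}(-1)^kz^{-2k}p_k,\qquad z=e^{\mathrm i\Lambda x}.$$
Its frequencies lie in $[-2(K-3)\Lambda-n,\ 2\Lambda+n]$. Up to a unimodular factor, $\Delta$ is thus a polynomial in $e^{\mathrm ix}$ of degree at most $(q-1)\Lambda+2n$.

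This polynomial is $O^*(\eta)$ at $q\Lambda-\Lambda/2$ or more points of the unit circle, a number that exceeds its degree. These points are at mutual distance at least $4/(q\Lambda)$, so the Lagrange basis polynomials are bounded on the circle by $(q\Lambda)^{q\Lambda}=O^*(1)$. Hence $\|\Delta\|=O^*(\eta)$.

The frequency bands of the $K$ summands of $\Delta$ overlap only at $\Lambda+l$, $l$ and $-\Lambda+l$ with $|l|\le n$. The coefficients of $\Delta$ there are, respectively,
$$\hat p_0(\Lambda+l)-\hat p_{K-2}(l),\qquad\hat p_0(l)+\hat p_{K-1}(\Lambda+l),\qquad\hat p_{K-1}(l)-\hat p_1(\Lambda+l).$$
Every other coefficient of $p$ appears alone, up to sign, as a coefficient of $\Delta$. The kernel of $p\mapsto\Delta$ is therefore spanned by (5). The nonzero rows of this map have disjoint supports and norm at least one, so $\|p-\tilde p\|\le\|\Delta\|$. □

**Lemma 3:** Suppose that, for all $v\in\mathbb R^2$ with $|v|=\rho$,
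$$|p(\zeta+v)|\ge c\rho,\qquad|p(\zeta+v)-p(\zeta)-Dp(\zeta)v|\le B\rho^2 .$$
If $|p(\zeta)|+B\rho^2<c\rho/2$, then $p$ has winding number $\pm1$ along this circle.

*Proof:* On the circle, $|p(\zeta+v)-Dp(\zeta)v|<c\rho/2<|Dp(\zeta)v|$. So $Dp(\zeta)$ is invertible, and the straight-line homotopy from $p(\zeta+v)$ to $Dp(\zeta)v$ avoids zero. □

### B. The users

Let $x_j=2\pi j/J$ for $0\le j<J$. The points $(\Lambda x_j,0)$ are free zeros, which we call *special*. Next to each we define two *holes*, which coincide if $a_j=0$:
$$\zeta_{j\sigma}=\big(\Lambda x_j-2(K-1)t_{j\sigma},\ 2t_{j\sigma}\big),\qquad t_{j\sigma}=\delta^4(\cos nx_j+\delta^2\sigma a_j),\qquad\sigma=\pm1 .$$
At a hole $H=0$. With $t=t_{j\sigma}$, the modulus of (3) there is
$$|\cos qt|\,\big|\alpha(x')\sin t-\beta(x')\cos t\big|,\qquad x'=x_j+O^*(\delta^4).\tag{6}$$
If $\|\alpha\|=O^*(1)$ and $\|\beta\|=O^*(\delta^4)$, then (6) equals
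$$|t_{j\sigma}\alpha(x_j)-\beta(x_j)|+O^*(\delta^8).\tag{7}$$

Let $\mathrm{dist}(\zeta)$ be the distance from $\zeta$ to the set of all pins and holes. It never exceeds $2\pi$. Let $\Omega$ be the torus with the open discs of radius $\rho_0$ about the non-special free zeros removed. Define $\Omega'\supset\Omega$ in the same way with radius $\rho_0/2$. There are two kinds of users.

*Grid users.* Let $\Gamma$ be the product grid $\{z^q=(-1)^{K-1},\ u^q=-1\}$. It has $q^2\Lambda$ points, and contains every pin and no free zero. At each point of $\Gamma$ other than a pin, place a user with rational demand between $(1-2\delta)|p^\circ|$ and $(1-\delta)|p^\circ|$.

*Guard users.* Choose a finite set of points of $\Omega'$ with $\mathrm{dist}\ge\eta/2$, such that every $\zeta\in\Omega$ with $\mathrm{dist}(\zeta)\ge\eta$ lies within $\mathrm{dist}(\zeta)/\Lambda$ of one of them. At each, place a user with rational demand between $\frac12c_1\mathrm{dist}$ and $c_1\mathrm{dist}$. The constant $c_1$ is fixed in part C.

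To construct this set, take each pin or hole and each scale $r=2^k\eta\le2\pi$, $k\ge0$. Cover the disc of radius $2r$ about that point by a square grid of mesh between $r/(2\Lambda)$ and $r/\Lambda$, with coordinates in $\pi\mathbb Q$. Then discard the points that lie outside $\Omega'$ or have $\mathrm{dist}<\eta/2$. The points that are needed pass these tests with a wide margin, so polynomially many bits of precision suffice. There are $O(\Lambda^3\log(1/\eta))$ users, and the construction takes polynomial time.

### C. A partition gives power at most $\frac34+\delta$

If a partition exists, choose signs with $\sum_j(-1)^j\sigma_ja_j=0$. Since $J=4n+2$, the discrete Fourier transform shows that the vectors $(F(x_j))_j$ with $F\in\mathcal T_{2n}$ are exactly those satisfying
$$\sum_j(-1)^jF(x_j)=0.\tag{8}$$
So there is $F\in\mathcal T_{2n}$ with $F(x_j)=\sigma_ja_j$ and $\|F\|=O^*(1)$.

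For $n<l\le2n$ we have $e^{\pm\mathrm ilx}=2e^{\pm\mathrm i(l-n)x}\cos nx-e^{\pm\mathrm i(l-2n)x}$. Hence $F=\beta_1-\alpha_1\cos nx$ for some $\alpha_1,\beta_1\in\mathcal T_n$ of norm $O^*(1)$. Let $p$ be the pattern (3) with
$$\alpha=1+\delta^2\alpha_1,\qquad\beta=\delta^4(\cos nx+\delta^2\beta_1),\qquad\psi=\mathrm i .$$
Then $t_{j\sigma_j}\alpha(x_j)-\beta(x_j)=\delta^8F(x_j)\alpha_1(x_j)$, so (7) gives $p(\zeta_{j\sigma_j})=O^*(\delta^8)$.

The difference $p-p^\circ$ and its first derivatives are $O^*(\delta^2)$. In particular, $\|p\|^2\le\frac34+\delta$. By periodicity, $|p^\circ|$ is bounded below by a positive constant at the grid users, so $p$ satisfies them.

Within distance $\rho_0$ of a zero of $p^\circ$, the choice of $c_0$ gives $|p(\zeta)-p(\zeta')|\ge c_0|\zeta-\zeta'|$. A point $\zeta\in\Omega'$ with $\mathrm{dist}(\zeta)\ge\eta/2$ falls under one of three cases.

- It is within $\rho_0$ of a pin. Then $|p(\zeta)|\ge c_0\,\mathrm{dist}(\zeta)$.
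- It is within $\rho_0$ of the $j$th special zero. Then $|p(\zeta)|\ge c_0|\zeta-\zeta_{j\sigma_j}|-O^*(\delta^8)\ge\frac12c_0\,\mathrm{dist}(\zeta)$.
- It is at least $\rho_0/2$ from every zero of $p^\circ$. Then $|p(\zeta)|$ is at least a positive constant, while $\mathrm{dist}(\zeta)\le2\pi$.

Thus $|p(\zeta)|\ge c_1\mathrm{dist}(\zeta)$ for some $c_1>0$ depending only on $K$. With this choice of $c_1$, the guard users are satisfied as well.

### D. Power at most $\frac34+\gamma$ gives a partition

Let $p$ be feasible with $\|p\|^2\le\frac34+\gamma\le1$. Its Lipschitz constant is $O(\sqrt\Lambda)$. Comparing a point with its nearest guard user, and using that $\Lambda$ is large, we obtain with $c=c_1/4$
$$|p(\zeta)|\ge c\,\mathrm{dist}(\zeta)\qquad\text{for all }\zeta\in\Omega\text{ with }\mathrm{dist}(\zeta)\ge\eta.\tag{9}$$

*Step 1: $p$ nearly vanishes at most pins.* Since $q\Lambda\ge L$ and $q\ge K$, the squared norm of any pattern is the mean of its squared modulus over $\Gamma$. Applying this to $p$ and $p^\circ$, and using the grid users, gives
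$$\sum_{\text{pins}}|p|^2\le q^2\Lambda\Big(\tfrac34+\gamma-\tfrac34(1-2\delta)^2\Big)\le2\gamma q^2\Lambda.\tag{10}$$

Next, for any pattern $f=\sum_kf_k(s)u^k$ and any interval $I$ of length $2\pi$,
$$\sup_{s\in I,\ y}|f|^2\le K\sum_k\sup_I|f_k|^2\le K\sum_k\int_I\big(2|f_k|^2+|f_k'|^2\big)\,ds .$$
The last step is the inequality $\sup_I|g|^2\le|I|^{-1}\int_I|g|^2+2\int_I|gg'|$, as in [1]. Sum over the intervals centered at the $s$-coordinates of the pins, which cover each point at most $q+1$ times. The sum of the suprema is then $O(\Lambda\|f\|^2)$.

Apply this to the second partial derivatives of $p$. By Markov's inequality there is a constant $B$, independent of $\gamma$, such that all but at most $\Lambda/4$ pins $\zeta$ satisfy
$$|p(\zeta+v)-p(\zeta)-Dp(\zeta)v|\le B|v|^2\qquad\text{for }|v|\le\rho_0 .$$
Now fix
$$\rho=\min\Big(\rho_0,\frac c{4B}\Big),\qquad\gamma=\min\Big(\frac14,\frac{c^2\rho^2}{128q^2}\Big).$$
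By (10), all but at most $\Lambda/4$ pins have $|p|<c\rho/4$.

For all but at most $\Lambda/2$ pins, (9) and Lemma 3 therefore show that $p$ has a zero within distance $\rho$ of the pin. By (9), this zero is within $\eta$ of the pin, so $p=O^*(\eta)$ at the pin.

*Step 2: $p$ nearly vanishes at every pin.* By Lemma 2, $p=\tilde p+O^*(\eta)$ uniformly. Here $\tilde p$ has the form (3), with $\|\alpha\|$, $\|\beta\|$ and $\|\psi\|$ bounded by a constant. Hence $p=O^*(\eta)$ at every pin.

Apply Lemma 3 again, this time with radius $\delta$ and the global bound $O^*(1)$ on second derivatives. Its hypothesis holds because $O^*(\delta^2)<c\delta/2$. So $p$ has winding number $\pm1$ along the circle of radius $\delta$ about every pin.

*Step 3: $p$ nearly vanishes at one hole of each pair.* Consider the cylinder
$$C_j=\{(s,y):\ |s-\Lambda x_j-\pi/(2q)|\le\pi\}.$$
It lies in $\Omega$ and contains exactly $q$ pins. Its only holes are $\zeta_{j,\pm1}$. On its two boundary circles, (9) gives $|p|\ge c\rho_0$.

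The functions (4) agree on these two circles. The $x$-derivatives of $\alpha$, $\beta$ and $\psi$ are $O(n^{3/2})$, and $x$ changes by $2\pi/\Lambda$ from one circle to the other. At equal $y$, the two boundary values of $p$ therefore differ by $O(n^{3/2}/\Lambda)+O^*(\eta)<c\rho_0$. So $p$ has the same winding number in $y$ along both circles.

Suppose that $p$ had no zero in $C_j$ outside the $q$ discs of radius $\delta$ about the pins. By Stokes' theorem for the closed form $d\arg p$, the winding numbers about these discs would sum to zero. This is impossible, because each is $\pm1$ and $q$ is odd.

So $p$ has another zero in $C_j$. By (9), it lies within $\eta$ of a hole $\zeta_{j\sigma_j}$. Consequently
$$\tilde p(\zeta_{j\sigma_j})=O^*(\delta^7),\qquad0\le j<J.\tag{11}$$

*Step 4: the chosen holes give a partition.* From (6) and (11) we get $\beta(x_j)=O^*(\delta^4)$ for all $j$. The discrete Parseval identity then gives $\|\beta\|=O^*(\delta^4)$, so (7) applies. Put $F=\delta^{-4}\beta-\alpha\cos nx\in\mathcal T_{2n}$. By (7) and (11),
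$$F(x_j)=\delta^2\sigma_ja_j\alpha(x_j)+O^*(\delta^3).\tag{12}$$
Since $J>4n$, it follows that $\|F\|=O^*(\delta^2)$.

For $1\le l\le n$, the coefficient of $F$ at frequency $\pm(n+l)$ is $-\hat\alpha(\pm l)/2$. Hence $\alpha=\hat\alpha(0)+O^*(\delta^2)$ uniformly. Substituting (12) into (8) yields
$$\hat\alpha(0)\sum_j(-1)^j\sigma_ja_j=O^*(\delta).$$

Finally, take a point on the boundary of $C_0$ where $H=0$. At this point,
$$c\rho_0\le|p|\le|\alpha|+|\beta|+O^*(\eta)=|\hat\alpha(0)|+O^*(\delta^2).$$
So $|\hat\alpha(0)|\ge c\rho_0/2$. The integer $\sum_j(-1)^j\sigma_ja_j$ is therefore $O^*(\delta)$, hence zero, and a partition exists. □

## Appendix III: Proof of Claim 4

Only $P_s\le9P_r$ needs proof. We combine the optimality conditions of $\mathcal U_s$ with a vector-valued, two-dimensional form of the Fejér-kernel proof of the majorant principle [6, ch. 7].

Index the elements relative to the central one, so that $[\tilde{\mathbf a}_m]_{l,k}=e^{\mathrm i(lx_m+ky_m)}$. The index set contains $[-A,A]\times[-B,B]$ and is contained in $[-A,A+1]\times[-B,B+1]$.

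Problem $\mathcal U_s$ is feasible, since the central element alone can meet all demands. Its Karush–Kuhn–Tucker conditions give multipliers $\mu_m\ge0$ such that the optimal vector satisfies
$$\mathbf w_s=\sum_m\mu_m\tilde{\mathbf a}_m,\qquad P_s=\|\mathbf w_s\|_2^2=\sum_m\mu_mb_m .$$

Let $\mathbf X$ be optimal for $\mathcal U_r$. Define the unit vectors $\mathbf e_m=\mathbf X^{1/2}\tilde{\mathbf a}_m/\|\mathbf X^{1/2}\tilde{\mathbf a}_m\|_2$ and the matrix $\mathbf Y=\sum_m\mu_m\tilde{\mathbf a}_m\mathbf e_m^H$. Then
$$P_s\le\sum_m\mu_m\mathbf e_m^H\mathbf X^{1/2}\tilde{\mathbf a}_m=\mathrm{trace}(\mathbf X^{1/2}\mathbf Y)\le\sqrt{P_r}\,\|\mathbf Y\|_F.\tag{13}$$
Row $(l,k)$ of $\mathbf Y$ is $\mathbf y_{lk}=\sum_m\mu_me^{\mathrm i(lx_m+ky_m)}\mathbf e_m^H$. We use this formula to define $\mathbf y_{lk}$ on all of $\mathbb Z^2$.

Consider the window
$$T(l,k)=\Big(1-\frac{|l|}{A+1}\Big)_+\Big(1-\frac{|k|}{B+1}\Big)_+ .$$
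It is supported on the array and is at most one. Its transform $\Phi(x,y)=\sum_{l,k}T(l,k)e^{\mathrm i(lx+ky)}$ is a product of Fejér kernels, so $\Phi\ge0$.

Translating $T$ multiplies $\Phi$ by a unimodular factor, and $|\mathbf e_m^H\mathbf e_{m'}|\le1$. Expanding the squares, every integer translate $T'$ of $T$ therefore satisfies
$$\sum_{l,k}T'(l,k)\|\mathbf y_{lk}\|_2^2\le\sum_{m,m'}\mu_m\mu_{m'}\Phi(x_m-x_{m'},y_m-y_{m'})=\sum_{l,k}T(l,k)\big|[\mathbf w_s]_{l,k}\big|^2\le P_s .$$

The nine translates of $T$ by $\{0,\pm(A+1)\}\times\{0,\pm(B+1)\}$ are nonnegative and sum to one on the array. Hence $\|\mathbf Y\|_F^2\le9P_s$. Substituting in (13) gives $P_s\le3\sqrt{P_rP_s}$, that is, $P_s\le9P_r$. □

## References

[1] P.X. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[2] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, 1979.

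[3] E. Karipidis, N.D. Sidiropoulos and Z.-Q. Luo, "Far-field multicast beamforming for uniform linear antenna arrays," *IEEE Trans. Signal Processing*, vol. 55, no. 10, pp. 4916–4927, 2007.

[4] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, "On the furthest hyperplane problem and maximal margin clustering," arXiv:1107.1358, 2011.

[5] Z.-Q. Luo, N.D. Sidiropoulos, P. Tseng and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optimization*, vol. 18, no. 1, pp. 1–28, 2007.

[6] H.L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, CBMS Regional Conference Series, no. 84, American Mathematical Society, 1994.

[7] B. Ning, Y. Xie, J. Park, S. Yang, W. Mei, E. Björnson and R.W. Heath Jr., "Broadcasting in centimeter-wave gigantic MIMO systems: Beam shaping is all you need," arXiv:2610.29542, 2026.

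[8] I.S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. Soc. Indust. Appl. Math.*, vol. 8, no. 2, pp. 300–304, 1960.

[9] N.D. Sidiropoulos, T.N. Davidson and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Processing*, vol. 54, no. 6, pp. 2239–2251, 2006.

[10] A. Vince, "Star chromatic number," *J. Graph Theory*, vol. 12, no. 4, pp. 551–559, 1988.
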